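# Does SGD Settle on a Sharpness? Arbitrary Dynamics in an Exactly Solvable Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Beneventano, Chuang and Ziyin recently computed the sharpness of a linear network trained on a linear teacher with noisy labels, under the ansatz that SGD minimizes its gradient fluctuation. They predict a single final sharpness, fixed by the data and independent of the initialization. We determine how far this prediction extends to SGD itself in the limit of a small learning rate. For two layers and at least three outputs, it holds for all teachers and input covariances if and only if the label noise is isotropic. No corrected formula can take its place: any smooth flow on a closed manifold occurs, up to a small error, on an attracting set of the model, with the sharpness following any prescribed positive function of the flow. The sharpness can therefore have many stable values, oscillate forever by an arbitrarily large factor, or follow a chaotic attractor. With a small amplitude, the same dynamics occur at every depth and for noise arbitrarily close to isotropic.

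## 1 Introduction

After SGD reaches a manifold of global minima, its noise keeps moving it along the manifold. With isotropic label noise, this motion decreases the trace of the Hessian [2, 6, 7]. A model with several outputs, however, usually has more noise in some output directions than in others.

Xu et al. [1] study this situation in a deep linear network with teacher $V$, input covariance $\Sigma_x$ and label-noise covariance $\Sigma_\epsilon$. They prove that all minima with the least gradient fluctuation have the same Hessian spectrum, and they give its trace in closed form. Adopting the ansatz that SGD selects these minima, they conclude that SGD converges to a unique sharpness.

The natural improvement would be to remove the ansatz, perhaps at the price of a different formula or of a bound on the anisotropy. We show that this is impossible. Our main contributions are:

1. For every anisotropic $\Sigma_\epsilon$ on $m\ge3$ outputs, we construct a two-layer problem with at least $\lceil m/2\rceil$ stable sharpness levels. With isotropic noise there is only one (Theorem 1).
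2. In two-layer networks, we prescribe both the long-run dynamics and the sharpness along them, to any accuracy (Theorem 2).
3. Up to an affine rescaling of the sharpness, we do the same at every depth, with the condition number of $\Sigma_\epsilon$ arbitrarily close to one (Theorem 3).

All examples lie inside the model of [1]. The network and the teacher are linear, the noise is independent of the input, and we choose only the dimensions and the three matrices $V,\Sigma_x,\Sigma_\epsilon$.

## 2 One sharpness or many?

**Minimizers and trajectories.** Theorem 1 of [1] describes the minimizers of an effective objective, and our results do not contradict it. We study the iterates of SGD after order $\eta^{-2}$ steps, where $\eta$ is the learning rate. This is the time scale on which the noise moves the parameters along the minima, and on it SGD has a rigorous limit [2].

**A steady state need not be at rest.** There is a good argument for uniqueness. If the weights stop moving, the gradient noise of adjacent layers must balance [3], and this balance determines the sharpness. But a linear network can rotate its hidden units forever without changing its function or its Hessian spectrum. Such a state need not satisfy the balance condition. Anisotropic noise supplies a torque that can sustain the rotation (Section 5).

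**What counts as a counterexample.** A long transient or an unstable solution says little about implicit bias. We therefore require each behavior to attract an open set of initializations and to persist under small perturbations of the dynamics.

## 3 The model and its slow flow

This section fixes the setting and states the main results. Section 5 describes the construction, and the appendix contains the proofs.

**Notation.** We write $\operatorname{Sym}A=A+A^\top$ and use the Frobenius inner product. The number of outputs is $m$, and $\sigma=\operatorname{Tr}\Sigma_\epsilon$. The condition number is denoted by $\kappa$. A linear map is *stable* if its eigenvalues have negative real parts.

### 3.1 Model and loss function

Let $F(\theta)=W_D\cdots W_1$ and

$$L(\theta)=\tfrac12\,\mathbb E\,\|F(\theta)x-Vx-\epsilon\|^2 .$$

The input $x\in\mathbb R^{d_x}$ and the noise $\epsilon\in\mathbb R^m$ are independent and centered, their covariances are positive definite, and $V$ has rank $m$. The expectation is over a finite training set. Any two covariances can be obtained by using all pairs

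$$x=\pm\sqrt{d_x}\,\Sigma_x^{1/2}e_a,\qquad \epsilon=\pm\sqrt m\,\Sigma_\epsilon^{1/2}e_i .$$

At each step, SGD draws one example uniformly and independently. The global minima form the manifold $\mathcal M=\{F(\theta)=V\}$.

We consider two architectures. A *two-layer* network has $U=W_2$, $W=W_1$ and any hidden width $d\ge m$. A *square* network has any depth $D\ge2$, and all its layers are $m\times m$.

### 3.2 Sharpness

As in [1], the sharpness is $T=\operatorname{Tr}\nabla^2L$. On $\mathcal M$ it is a function of the following *Gram variables*. For two layers these are $P=UU^\top$ and $R=W^\top W$, and

$$T=\operatorname{Tr}\Sigma_x\operatorname{Tr}P+m\operatorname{Tr}(R\Sigma_x).\tag{1}$$

For a square network they are $P_j=A_jA_j^\top$, where $A_j=W_D\cdots W_{j+1}$. Here $P_0=VV^\top$ and $P_D=I$ are fixed, and

$$T=\sum_{j=1}^D\operatorname{Tr}P_j\,\operatorname{Tr}\big(P_{j-1}^{-1}V\Sigma_xV^\top\big).\tag{2}$$

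### 3.3 The slow flow

Let $J$ be the derivative of $F$, and let $K=JJ^*$. For both architectures, $K$ is positive definite on $\mathcal M$. Let $Y$ be the centered Gaussian matrix whose covariance is determined by

$$G=(KY)\Sigma_x,\qquad \mathbb E\,[G_{ia}Y_{jb}+Y_{ia}G_{jb}]=(\Sigma_\epsilon)_{ij}(\Sigma_x)_{ab}.\tag{3}$$

The *slow flow* on $\mathcal M$ is defined by

$$\langle\dot\theta,v\rangle=-\,\mathbb E\,\big\langle G,\ \partial^2F[J^*Y,v]\big\rangle\quad\text{for every tangent vector }v.\tag{4}$$

The following lemma specializes a theorem of Li, Wang and Arora [2].

**Lemma 1.** *Start SGD in a sufficiently small open neighborhood of $\mathcal M$. Let $\theta(t)$ solve (4), starting at the limit of gradient flow from the same initialization. If this solution exists for all time, then for every $t>0$ the SGD iterate $\theta_{\lfloor t/\eta^2\rfloor}$ converges in probability to $\theta(t)$ as $\eta\to0$.*

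The slow flow induces a closed equation for the Gram variables, which we call the *Gram flow*. For square networks it is derived in Appendix A.6. For two layers it does not depend on the width.

**Lemma 2.** *For two layers, $KY=PY+YR$. Put $A=\mathbb E[GY^\top]$ and $B=\mathbb E[Y^\top G]$, and let $N$ solve $PN+NR=AV+VB$. Then*

$$\dot U=NW^\top-AU,\qquad \dot W=U^\top N-WB,\tag{5}$$

$$\dot P=\operatorname{Sym}(NV^\top-AP),\qquad \dot R=\operatorname{Sym}(V^\top N-RB).\tag{6}$$

We regard (6) as an equation on the open set of symmetric pairs with $P\succ0$ and $K\succ0$. A *stable state* is an exponentially stable equilibrium of the Gram flow. The invariant sets we construct satisfy $R=V^\top P^{-1}V$, so networks of every width $d\ge m$ attain them.

### 3.4 Main results

**Theorem 1.** *Consider two-layer networks with $m\ge3$ outputs.*

1. *If $\Sigma_\epsilon$ is a multiple of the identity, then for all $V$ and $\Sigma_x$, every trajectory of the slow flow satisfies $T\to\min_{\mathcal M}T$.*
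2. *For every other $\Sigma_\epsilon$, there are $V$ and $\Sigma_x$, with $d_x=m+1$, for which there are $\lceil m/2\rceil$ stable states with pairwise different sharpness.*

The first part follows quickly from [2], and we include it to complete the dichotomy.

To describe more general behavior, define a *target* to be a triple $(\mathcal N,\mathcal Y,\varphi)$. Here $\mathcal N$ is a compact smooth manifold without boundary, $\mathcal Y$ is a smooth vector field on it, and $\varphi:\mathcal N\to(0,\infty)$ is smooth. A finite set $\mathcal N$ is allowed.

A compact invariant manifold is *normally attracting* if the following holds for some $a>2b\ge0$. The linearized flow is $O(e^{-at})$ on the normal bundle for $t\ge0$, and $O(e^{b|t|})$ on the tangent bundle for all $t$.

**Definition 1.** A vector field $f$ with an observable $\tau$ *$\delta$-realizes* the target if there is a $C^2$ embedding $\iota$ of $\mathcal N$ whose image is invariant and normally attracting for $f$, and

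$$\|\iota^*f-\mathcal Y\|_{C^1}<\delta,\qquad \max_{\mathcal N}|\tau\circ\iota-\varphi|<\delta .$$

**Theorem 2.** *For every target and every $\delta>0$, there are $m,V,\Sigma_x,\Sigma_\epsilon$ such that the two-layer Gram flow, with the sharpness $T$ as observable, $\delta$-realizes the target.*

**Theorem 3.** *For every depth $D\ge2$, every target and every $\delta>0$, there are a square instance with $\kappa(\Sigma_\epsilon)<1+\delta$ and constants $T_0$ and $c>0$ such that the Gram flow, with observable $c\,(T-T_0)$, $\delta$-realizes the target.*

## 4 Insights

**The initialization can change the final sharpness by any factor.** Taking $\mathcal N$ finite in Theorem 2 gives the following.

**Corollary 1.** *For any positive $T_1,\dots,T_q$ and $\delta$, some two-layer instance has stable states with sharpness within $\delta$ of $T_1,\dots,T_q$.*

Thus no function of $(V,\Sigma_x,\Sigma_\epsilon)$ predicts the final sharpness up to a universal constant factor.

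**Sharpening and flattening can alternate forever.**

**Corollary 2.** *For every $\Lambda>2$, there are a two-layer instance and a nonempty open set of initializations with the following property. For each of them there are times $t_1<t_2<\cdots\to\infty$ such that, for every $n$, with probability tending to one as $\eta\to0$,*

$$T(\theta_{\lfloor t_i/\eta^2\rfloor})<2\ \text{ for all odd }i\le n,\qquad T(\theta_{\lfloor t_i/\eta^2\rfloor})>\Lambda\ \text{ for all even }i\le n .$$

To see this, take a circle with its unit vector field, let $\varphi$ range from $1$ to $\Lambda+1$, and put $\delta=1/2$. The realized field has no zero, so the circle is an attracting periodic orbit. Now apply Lemma 1.

The learning rate and the data stay fixed throughout. The oscillation survives as $\eta\to0$, so it is unrelated to the edge of stability. By Theorem 3, the sharpness can also be periodic and nonconstant at every depth under nearly isotropic noise.

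**No other effective loss describes the dynamics.** No function of the Gram variables decreases strictly along a periodic orbit, so changing the regularizer cannot repair the ansatz. The attractor can also be chaotic. Take $\mathcal Y$ to be the geodesic flow of a closed hyperbolic surface. By structural stability [18], the realized flow is orbit equivalent to it when $\delta$ is small.

**A three-output example.** For any $0<\rho<1/\sqrt2$, let

$$\Sigma_\epsilon=\begin{pmatrix}1&0&\rho\\0&1&\rho\\\rho&\rho&1\end{pmatrix}.$$

In Lemma 4 below, take $\ell=\mu$, $(h_1,h_2)=(1,\frac12)$, $\gamma=\frac1{54}$ and $Q=(\frac{32}{9\rho},-\frac{35}{18\rho})$. The dynamics reduce to one scalar equation,

$$\dot x=\frac1x-\frac x{27}-\frac{64}{9(x+1)}+\frac{70}{9(x+2)}=\frac{(1-x)(2-x)(3-x)(9+x)}{27\,x(x+1)(x+2)} .$$

The first two terms alone would give a single equilibrium. The other two come from the torque, and they make both $x=1$ and $x=3$ stable. The rescaled sharpness (11) differs between these states by at least $16/27$.

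## 5 General theory

**Fluctuation and torque.** For two layers, the gradient fluctuation on $\mathcal M$ is

$$\mathcal F=\operatorname{Tr}\Sigma_x\operatorname{Tr}(\Sigma_\epsilon P)+\sigma\operatorname{Tr}(R\Sigma_x).$$

Taking partial traces in (3) gives $\operatorname{Sym}A=(\operatorname{Tr}\Sigma_x)\Sigma_\epsilon$ and $\operatorname{Sym}B=\sigma\Sigma_x$. If $A$ and $B$ were symmetric, (5) would be the gradient flow of $\mathcal F/4$, in agreement with the ansatz. Their antisymmetric parts act as a torque on the hidden layer.

The torque does not appear in the balance law of [3], since (5) gives

$$\tfrac{d}{dt}\big(U^\top U-WW^\top\big)=\sigma\,W\Sigma_xW^\top-(\operatorname{Tr}\Sigma_x)\,U^\top\Sigma_\epsilon U .$$

If the right side vanishes, then $(\operatorname{Tr}\Sigma_x)P\Sigma_\epsilon P=\sigma V\Sigma_xV^\top$. This determines $P$, and the trace of the balance condition then determines $T$. In all but at most one of the stable states of Theorem 1, the weights must therefore keep rotating.

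**A simpler matrix equation.** The first step of the construction adds one input that the teacher ignores and that has most of the variance. For positive definite $m\times m$ matrices $\Gamma$ and $H$, consider the following flow and observable on $S\succ0$:

$$\dot S=\operatorname{Sym}[H(C-\Gamma S)],\qquad SC+CS=\Sigma_\epsilon,\qquad \tau=\operatorname{Tr}S^{-1}+\tfrac{2m}{\sigma}\operatorname{Tr}(\Gamma S).\tag{7}$$

**Lemma 3.** *Suppose (7) $\delta$-realizes a target. Let*

$$V=\nu\,[\,H^{-1/2}\ \ 0\,],\qquad \Sigma_x=\operatorname{diag}\big(\tfrac{2\nu^2}{\sigma}H^{1/2}\Gamma H^{1/2},\ 1\big).$$

*For small $\nu>0$, the field (6) divided by $\nu^2$, with observable $T/\nu^2$, also $\delta$-realizes the target. The invariant manifold lies in $\{R=V^\top P^{-1}V\}$.*

**Strong features drive weak ones.** Next we split the outputs into $k$ strong and $r$ weak features, so $m=k+r$. Informally, the torque between the two groups is linear in the amplitude of the weak features, while the force that restores these features is quadratic. Even a slight anisotropy can then control them.

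Fix a positive definite matrix $\left(\begin{smallmatrix}\Sigma_1&E^\top\\E&\Sigma_2\end{smallmatrix}\right)$, a matrix $Q\in\mathbb R^{r\times k}$, a number $\gamma>0$, and $H_1=\operatorname{diag}(h_1,\dots,h_k)\succ0$. Write $E_i$ and $Q_i$ for the columns of $E$ and $Q$. For $\mu,\ell>0$, set

$$\Sigma_\epsilon=\begin{pmatrix}\Sigma_1&\frac\mu\ell E^\top\\[2pt] \frac\mu\ell E&\frac{\mu^2}{\ell^2}\Sigma_2\end{pmatrix},\quad H=\begin{pmatrix}H_1&\frac\mu\ell Q^\top\\[2pt] \frac\mu\ell Q&\frac1{\ell^2}I\end{pmatrix},\quad \Gamma=\begin{pmatrix}\frac12\Sigma_1&0\\0&\mu^2\ell^2\gamma I\end{pmatrix},\quad S=\begin{pmatrix}I+\mu^2u&\frac\mu\ell y^\top\\[2pt] \frac\mu\ell y&\frac1{\ell^2}X\end{pmatrix}.\tag{8}$$

The last formula defines new coordinates $(u,y,X)$. We let $\mu\to0$, either with $\ell$ fixed or with $\ell=\mu$, and write $\ell_0$ for the limit of $\ell$. In both cases $H\succ0$ for small $\mu$.

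**Lemma 4.** *Suppose that $\Sigma_1=I$, or that $H_1$ is close enough to $I$, depending on $\Sigma_1$. Then (7) is a slow–fast system in the sense of Appendix A.3. Its fast variables are $(u,y)$, and its reduced equation is*

$$\dot X=f_0(X)-\operatorname{Sym}\sum_{i=1}^k\big(I+h_i(X+2\ell_0^2I)\big)^{-1}E_iQ_i^\top,\tag{9}$$

*where $f_0$ is smooth and does not depend on $Q$.*

The matrix $Q$ is unrestricted in sign and size, so the sum can be made to dominate $f_0$. The last lemma shows that such sums generate all dynamics.

**Lemma 5.** *For every target and $\delta>0$, there are $r$, $n$ and $g_*>0$ with the following property. For any distinct $g_1,\dots,g_n>g_*$, there are $B_1,\dots,B_n\in\mathbb R^{r\times r}$ such that*

$$\dot X=\operatorname{Sym}\sum_{j=1}^n(X+g_jI)^{-1}B_j,\qquad X\succ0,\tag{10}$$

*$\delta$-realizes the target with observable $\operatorname{Tr}X^{-1}$. The same statement holds with observable $\operatorname{Tr}(X+X^{-1})-c$, for a suitable constant $c$.*

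## 6 Related works

**Minimal fluctuation.** The effective objective used in [1] comes from modified-loss analyses such as [4, 5]. Ziyin et al. [3] derive the corresponding balance conditions from parameter symmetries, and Arditi et al. [12] apply the objective to linear residual networks. When $V$, $\Sigma_x$, $\Sigma_\epsilon$ and the weights are all diagonal, the torque vanishes. This is consistent with the linear experiments of [1], which take $V=\Sigma_x=I$. Pashakhanloo and Zavatone-Veth [13] show that noise balance can fail in undercomplete autoencoders, through a monotone growth of scale. In our examples a balanced solution exists, and the trajectories stay bounded.

**Non-gradient behavior of SGD.** Circulating stationary currents of SGD are studied in [9, 10]. A torque produced by two unequal temperatures is known in physics as the Brownian gyrator [11]. The closest earlier results on motion along minima are the cycling example of Damian, Ma and Lee [7] and the motor of Li, Wang and Arora [2], whose limit theorem builds on Katzenberger [8]. Those examples use a model and a noise designed for the purpose. Here both are those of linear regression, the fluctuation has a unique minimizer up to rotation, and the sharpness itself is prescribed.

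**Realization of vector fields.** The idea of embedding arbitrary dynamics in a fixed class of equations is due to Poláčik [14]. Vakulenko [15] developed it for Hopfield networks, and Steps 1 and 2 in the proof of Lemma 5 follow his method. The new ingredients are the reduction of SGD to the matrix equations (10) and the simulation of Hopfield-type systems by these equations.

## 7 Conclusion

In the model of [1], a unique final sharpness is guaranteed for isotropic label noise. For two layers and at least three outputs, it is guaranteed for no other noise covariance. The slow dynamics of SGD in this model are as varied as smooth dynamics in general.

Several limitations remain. The results concern independent sampling, with $\eta\to0$ taken before $t\to\infty$, and we do not quantify how small $\eta$ must be. The teachers and input covariances we use can be very ill conditioned, and we do not estimate the probability of each basin under a random initialization. The variations of sharpness in Theorems 1 and 3 are small, and the large variations in Theorem 2 use strongly anisotropic noise. We also do not decide whether several stable states can coexist with two outputs or with white inputs.

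## A Theory

### A.1 Proof of Lemma 1

We use Theorem 4.6 of [2] in the following special case. Let $L$ be a smooth finite-sum loss with a manifold of minima, on which the rank of the Hessian equals the codimension. Suppose that on this manifold the gradient covariance $\mathcal S$ is supported on the normal space. Then the conclusion of Lemma 1 holds for the flow

$$\langle\dot\theta,v\rangle=-\tfrac12\,\mathbb E\,\partial^3L[\xi,\xi,v]\qquad(v\text{ tangent}).$$

Here $\xi$ is a centered random vector in the normal space whose covariance $\mathcal C$ solves $\nabla^2L\,\mathcal C+\mathcal C\,\nabla^2L=\mathcal S$.

Define the operators $\mathsf DY=Y\Sigma_x$ and $\mathsf NY=\Sigma_\epsilon Y\Sigma_x$. On $\mathcal M$ we have $\nabla^2L=J^*\mathsf DJ$, and the gradient on one example is $-J^*(\epsilon x^\top)$. Hence $\mathcal S=J^*\mathsf NJ$, and the hypotheses hold because $J$ is onto.

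The operator $\mathsf DK$ has positive eigenvalues, so the equation $\mathsf DK\mathsf X+\mathsf XK\mathsf D=\mathsf N$ has a unique solution $\mathsf X$, which is positive definite. This equation is (3) for the covariance $\mathsf X$ of $Y$. It follows that $\mathcal C=J^*\mathsf XJ$, and we may take $\xi=J^*Y$. Finally, $Jv=0$ gives $\partial^3L[\xi,\xi,v]=2\langle\mathsf DJ\xi,\partial^2F[\xi,v]\rangle$, and $\mathsf DJ\xi=G$. This proves (4). ∎

The argument applies to any model $F(\theta)x$ for which $J$ is onto. In particular, we may change input coordinates when computing (4).

### A.2 Proof of Lemma 2

Here $J^*Y=(YW^\top,U^\top Y)$, so $KY=PY+YR$. For $v=(v_U,v_W)$,

$$\partial^2F[J^*Y,v]=YW^\top v_W+v_UU^\top Y .$$

The right side of (4) is therefore $-\langle AU,v_U\rangle-\langle WB,v_W\rangle$. Thus $\dot\theta=J^*N-(AU,WB)$ for some $N$, and the tangency condition $J\dot\theta=0$ reads $KN=AV+VB$. This proves (5), and (6) follows from $UW=V$. ∎

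### A.3 Two facts from invariant manifold theory

**Fact A** ([16, Theorem 4.1]). A normally attracting manifold attracts a neighborhood of itself. Under a $C^2$-small perturbation of the vector field, it persists as a $C^2$-close normally attracting manifold. Consequently, $\delta$-realization is preserved by sufficiently small perturbations of $f$ in $C^2$ and of $\tau$ in $C^0$.

By a *slow–fast system* we mean

$$\dot x=f(x,z,\mu),\qquad \mu\dot z=g(x,z,\mu),$$

where $f$ and $g$ are smooth up to $\mu=0$, $g(x,z_0(x),0)=0$ for a smooth $z_0$, and $\partial_zg(x,z_0(x),0)$ is stable. Its *reduced field* is $f(x,z_0(x),0)$. A continuous observable $\tau(x,z,\mu)$ is reduced in the same way.

**Fact B.** If the reduced field and observable $\delta$-realize a target, then so do the full ones for all small $\mu>0$.

Indeed, by [17, Theorem 9.1], over a compact domain there is a locally invariant graph that tends to the graph of $z_0$ in $C^2$ and attracts at a rate of order $1/\mu$. Apply Fact A to the field on this graph. The additional normal directions contract faster than any fixed rate as $\mu\to0$.

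We also use two elementary remarks. First, the negative of a product of two positive definite operators is stable. Second, multiplying $\Sigma_\epsilon$ by $c$ multiplies the field (4) by $c$, while multiplying $\Sigma_x$ by $c$ multiplies both the field and $T$ by $c$. In Theorems 2 and 3, we may therefore ignore positive constant factors in the field and in the observable.

### A.4 Proof of Theorem 1

**Step 1: Isotropic noise.** If $\Sigma_\epsilon=cI$, then $\mathcal S=c\nabla^2L$, and the slow flow is the gradient flow of $cT/4$ on $\mathcal M$ [2, Corollary 5.2]. By (1), $T$ has compact sublevel sets, so every trajectory accumulates at critical points.

The vectors $(-UZ,ZW)$ are tangent for every square matrix $Z$. At a critical point this gives $(\operatorname{Tr}\Sigma_x)U^\top U=mW\Sigma_xW^\top$. Hence $(\operatorname{Tr}\Sigma_x)P^2=mV\Sigma_xV^\top$ and $T=2\operatorname{Tr}\Sigma_x\operatorname{Tr}P$. All critical points thus have the same sharpness, which must be the minimum.

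**Step 2: Reduction to one variable.** Now let $\Sigma_\epsilon$ be anisotropic. An orthogonal change of output coordinates does not affect the problem. Choose the last basis vector not to be an eigenvector, and write $\Sigma_\epsilon=\left(\begin{smallmatrix}\Sigma_1&E^\top\\E&\Sigma_2\end{smallmatrix}\right)$ with $k=m-1$ and $r=1$. Then $E\ne0$. After rotating the other basis vectors, every $E_i$ is nonzero.

Apply Lemma 4 with $\ell=\mu$, which leaves $\Sigma_\epsilon$ unchanged, and with distinct $h_i$ close to $1$. By (22) and (23) in its proof, the reduced equation is

$$\dot x=f(x)=\frac{\Sigma_2}{x}-2\gamma x-\sum_{i=1}^k\frac{2E_iQ_i}{1+h_ix}.$$

Inverting $S$ in (8) gives $\tau=\text{const}+\mu^2\tau_1+O(\mu^4)$, where

$$\tau_1(x)=\frac{1+|y|^2}{x}+\frac{2m}{\sigma}\gamma x+\operatorname{Tr}\Big[\Big(\frac m\sigma\Sigma_1-I\Big)u\Big].\tag{11}$$

The proof of Lemma 4 also shows that the equilibrium values of $y$ and $u$ are rational in $x$, have no poles on $[0,\infty)$, and do not depend on $\gamma$. Moreover, $y$ does not depend on $Q$, and $u$ is affine in $Q$.

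**Step 3: Many stable zeros.** Choose $2\lceil m/2\rceil-1\le k+1$ distinct positive numbers. Add one or two negative numbers to obtain $k+2$ numbers with sum $-\sum_i1/h_i$. Let $p$ be the polynomial with these roots and $p(0)=\Sigma_2$. Its leading coefficient is negative, because it has an odd number of positive roots.

Expand $p(x)/\big(x\prod_i(1+h_ix)\big)$ in partial fractions. The residue at $0$ is $\Sigma_2$, and the coefficient of $x$ is negative. The constant term vanishes by the condition on the sum of the roots. This function therefore equals $f$ for some $\gamma>0$ and $Q$.

Its positive zeros are simple, and $f>0$ near $0$. The first, third, and subsequent odd-numbered zeros are stable, and there are $\lceil m/2\rceil$ of them.

**Step 4: Distinct sharpness.** These zeros move smoothly with $(\gamma,Q)$. We show that two of them, $x$ and $x'$, cannot have equal $\tau_1$ on an open set of parameters. Write

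$$f(x)=\langle\mathbf f(x),(1,\gamma,Q)\rangle,\qquad \tau_1(x)=\langle\mathbf t(x),(1,\gamma,Q)\rangle,$$

with rational vector functions $\mathbf f$ and $\mathbf t$, and suppose such an open set exists.

Since $x(1+h_1x)$ is injective on $(0,\infty)$, the second and third coordinates of $\mathbf f(x)$ and $\mathbf f(x')$ form an invertible matrix. Hence $(x,x')$ ranges over an open set. For each such pair, the affine function $\tau_1(x)-\tau_1(x')$ of the parameters vanishes on an open part of the affine space $\{f(x)=f(x')=0\}$. Therefore

$$\mathbf t(x)-\mathbf t(x')\in\operatorname{span}\{\mathbf f(x),\mathbf f(x')\}.$$

By rationality, this holds for all distinct $x,x'>0$.

The lines $\mathbf t(x)+\mathbb R\,\mathbf f(x)$ thus meet pairwise. They are not coplanar, because the coordinates of $\mathbf f$ are linearly independent functions. So they pass through a common point $\mathbf c$, and $\mathbf t(x)=\mathbf c+\alpha(x)\mathbf f(x)$.

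The first coordinate gives $\alpha(x)\to(1+|y(0)|^2)/\Sigma_2>0$ as $x\to0$. The second reads $2mx/\sigma=c_2-2x\alpha(x)$. Letting $x\to0$ gives $c_2=0$, and then $\alpha\equiv-m/\sigma$. This is a contradiction.

Hence a small change of $(\gamma,Q)$ makes the values of $\tau_1$ at the stable zeros pairwise different. Fact B, with $\mathcal N$ finite, gives stable equilibria of (7) with distinct values of $\tau$. Lemma 3 transfers them to the network. ∎

### A.5 Proof of Theorem 2

Apply Lemma 5 with accuracy $\delta/2$ and observable $\operatorname{Tr}X^{-1}$ to obtain $r,n,g_*$. Put $k=nr$ and $m=k+r$, and fix $\ell$ with $(k+m)/\ell^2<\delta/2$. Choose distinct $g_j>\max(g_*,2\ell^2)$, and let $B_j$ be the matrices given by the lemma.

In (8), take $\Sigma_1=I$, $\Sigma_2=I$ and $\gamma=1$. Index the $k$ columns by pairs $i=(j,a)$ with $j\le n$ and $a\le r$. Fix $0<\rho<n^{-1/2}$, and set

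$$h_i=(g_j-2\ell^2)^{-1},\qquad E_i=\rho e_a,\qquad Q_i=-\omega h_i\rho^{-1}B_j^\top e_a .$$

Then $\|E\|<1$, so $\Sigma_\epsilon\succ0$. The field (9) equals $f_0$ plus $\omega$ times the field (10). By Fact A, for large $\omega$ it realizes the target with accuracy $\delta/2$, after division by $\omega$.

As $\mu\to0$, the observable in (7) satisfies

$$\tau/\ell^2\ \longrightarrow\ \operatorname{Tr}X^{-1}+(k+m)/\ell^2 .$$

By Lemma 4 and Fact B, (7) $\delta$-realizes the target for small $\mu$, up to constant factors. Lemma 3 completes the proof. ∎

### A.6 Proof of Theorem 3

**Step 1: The Gram flow.** Put $S_j=P_j^{-1}$, $\Gamma=V\Sigma_xV^\top$ and $\hat S_j=\Gamma^{1/2}S_j\Gamma^{1/2}$. Any $P_0,\Gamma\succ0$ arise from some $V$ and $\Sigma_x$.

In the whitened input $\Gamma^{-1/2}Vx$, the model is $FV^{-1}\Gamma^{1/2}$. In these coordinates,

$$(J^*Y)_j=A_j^\top Y\Gamma^{1/2}A_{j-1}^{-\top},\qquad G=KY=\sum_{j=1}^DP_jY\hat S_{j-1}.$$

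The covariance $\mathsf X$ of $Y$ solves $K\mathsf X+\mathsf XK=\mathsf N$, where now $\mathsf NY=\Sigma_\epsilon Y$.

Parametrize tangent vectors by $\dot A_j=-Z_jA_j$, with $Z_0=Z_D=0$. A prime will denote a difference in the layer index, as in $Z_j'=Z_j-Z_{j-1}$. Then

$$\dot W_j=A_j^{-1}Z_j'A_{j-1},\qquad \dot S_j=\operatorname{Sym}(S_jZ_j).$$

Fix $0<j<D$, and test (4) against the tangent vector whose only nonzero parameter is a matrix $Z$ at index $j$. This vector is $\mathsf g\theta$, where the linear map $\mathsf g$ sends $(W_j,W_{j+1})$ to $(gW_j,-W_{j+1}g)$ with $g=A_j^{-1}ZA_j$, and sends the other layers to zero.

Differentiating the identity $\partial F(\theta)[\mathsf g\theta]=0$ gives $\partial^2F[\xi,\mathsf g\theta]=-J\mathsf g\xi$. The right side of (4) is thus $\mathbb E\langle J^*G,\mathsf gJ^*Y\rangle$. Comparing coefficients of $Z$ yields

$$M_j-M_{j+1}=\Phi_j\qquad(0<j<D),\tag{12}$$

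where

$$M_j=S_jZ_j'P_{j-1},\qquad \Phi_j=\mathcal A_jP_j-S_j\Gamma^{1/2}\mathcal B_j\Gamma^{1/2},$$

$$\mathcal A_j=\mathbb E[G\hat S_{j-1}Y^\top],\qquad \mathcal B_j=\mathbb E[Y^\top P_{j+1}G].$$

These equations involve only the Gram variables.

**Step 2: The instance.** Let $m=k+r$ and $s=k/m$. Fix $\nu>0$, matrices $E,Q\in\mathbb R^{r\times k}$ with $\|E\|<1$, and $\Pi=\operatorname{diag}(\pi_i)\succ0$ with $\operatorname{Tr}\Pi^{-1}=k$. For small $\mu>0$, take

$$\Sigma_\epsilon=\begin{pmatrix}I&E^\top\\E&I\end{pmatrix},\qquad \Gamma=\begin{pmatrix}I&0\\0&\mu^2I\end{pmatrix},\qquad P_0=\frac1s\begin{pmatrix}\Pi&\mu Q^\top\\\mu Q&\mu\nu^{-1}I\end{pmatrix}.$$

For $0<j<D$, use the coordinates

$$S_j=s\begin{pmatrix}I+\mu u_j&y_j^\top\\y_j&\mu^{-1}X_j\end{pmatrix},\qquad Z_j=\begin{pmatrix}\mu v_j&a_j^\top\\\mu b_j&\mu z_j\end{pmatrix}.$$

Then

$$\dot u_j=\operatorname{Sym}(v_j+y_j^\top b_j)+O(\mu),\quad \dot y_j=a_j+X_jb_j+O(\mu),\quad \dot X_j=\mu\operatorname{Sym}(X_jz_j+y_ja_j^\top).\tag{13}$$

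Below, $\simeq$ means equality in each block up to a smooth remainder with one more power of $\mu$ than displayed. For $0\le j<D$,

$$sP_j\simeq\begin{pmatrix}\Pi_j&\mu q_j^\top\\\mu q_j&\mu X_j^{-1}\end{pmatrix}.$$

Here $(\Pi_0,q_0,X_0)=(\Pi,Q,\nu I)$, while $\Pi_j=I$ and $q_j=-X_j^{-1}y_j$ for $j\ge1$. Put $w_j=1$ for $j<D$, and put $w_D=1/s$, $X_D=0$ and $y_D=0$. Multiplying out gives

$$M_j\simeq w_j\begin{pmatrix}\mu\big[(v_j'+y_j^\top b_j')\Pi_{j-1}+a_j'^\top q_{j-1}\big]&\mu\,a_j'^\top X_{j-1}^{-1}\\[2pt] X_jb_j'\Pi_{j-1}&\mu\big[X_jb_j'q_{j-1}^\top+(y_ja_j'^\top+X_jz_j')X_{j-1}^{-1}\big]\end{pmatrix}.\tag{14}$$

In (2), the terms $\operatorname{Tr}u_j$ cancel at first order, and

$$T=\text{const}+\mu k\sum_{j=1}^{D-1}\Big[\operatorname{Tr}(X_j+X_j^{-1})+\operatorname{Tr}(y_j^\top X_j^{-1}y_j)\Big]+O(\mu^2).\tag{15}$$

The constant may depend on $\mu$, but not on the state.

**Step 3: The forces.** Split $Y$ into its first $k$ and last $r$ columns. In this splitting, $\mathsf N$ is block diagonal, and we can write

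$$K=\begin{pmatrix}K_{11}&\mu K_{12}\\\mu K_{21}&\mu K_{22}\end{pmatrix},\qquad \mathsf X=\begin{pmatrix}\mathsf X_{11}&\mathsf X_{12}\\\mathsf X_{21}&\mu^{-1}\mathsf X_{22}\end{pmatrix}.$$

The blocks $K_{ab}$ are smooth functions of $(\mu,\mu u,y,X)$. At $\mu=0$, the term $j=D$ makes $K_{11}$ and $K_{22}$ positive definite. The equation for $\mathsf X$ then becomes

$$K_{aa}\mathsf X_{aa}+\mathsf X_{aa}K_{aa}=\mathsf N_{aa}\quad(a=1,2),\qquad K_{11}\mathsf X_{12}+K_{12}\mathsf X_{22}=0 .$$

This system is uniquely solvable. Hence the cross-covariance $K\mathsf X$ of $G$ and $Y$ is smooth up to $\mu=0$, and it is block diagonal there.

At $\mu=0$ we have $P_j=s^{-1}\operatorname{diag}(I,0)$ for $0<j<D$, and $P_D=I$. So $K_{11}$ and $K_{22}$ also preserve the splitting of the rows. Since the diagonal blocks of $\Sigma_\epsilon$ are identities, the corresponding diagonal blocks of $K\mathsf X$ equal $I/2$. This gives $\mathcal B_j=\frac m2I+O(\mu)$.

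On column $i\le k$, the operator $K_{11}$ is $\operatorname{diag}\big((\pi_i^{-1}+D-2+s)I,\ sI\big)$. Solving for $\mathsf X_{11}$ column by column gives

$$\mathcal A_j=\frac{ks}2\begin{pmatrix}I&(1+\vartheta_j)E^\top\\(1-\vartheta_j)E&I\end{pmatrix}+O(\mu),\qquad \vartheta_j=\frac1k\sum_{i=1}^k(\Pi_{j-1}^{-1})_{ii}\,\frac{\pi_i^{-1}+D-2}{\pi_i^{-1}+D-2+2s}.$$

Consequently,

$$\frac2k\Phi_j\simeq\begin{pmatrix}\mu\,\phi_j&\mu\big((1+\vartheta_j)E-y_j\big)^\top X_j^{-1}\\[2pt] (1-\vartheta_j)E-y_j&\mu\big[X_j^{-1}-X_j+(1-\vartheta_j)Eq_j^\top\big]\end{pmatrix}.\tag{16}$$

We absorb the factor $k/2$ into time.

We need one property of $\phi=(\phi_j)$. The upper left block of $\Phi_j$ is a smooth function of $(\mu,\mu u,y,X)$. When its first argument is zero, it depends only on its second argument, on $\Pi$ and on $E$. Therefore

$$\phi=-\mathcal Hu+\phi^0(y,X),$$

where the linear map $\mathcal H$ depends only on $(\Pi,E)$, and does so continuously.

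For $E=0$ we have exactly $K\mathsf X=I/2$. Then $\mathcal A_j=\frac12(\operatorname{Tr}\hat S_{j-1})I$ and $\mathcal B_j=\frac12(\operatorname{Tr}P_{j+1})I$, which gives

$$(\mathcal Hu)_j=2u_j-\tfrac1k(\operatorname{Tr}u_{j-1}+\operatorname{Tr}u_{j+1})I,\qquad u_0=u_D=0 .$$

This operator is positive definite on tuples of symmetric matrices. It equals $2$ on the traceless parts and is a Dirichlet Laplacian on the traces.

**Step 4: Eliminating $y$ and $u$.** Define positive definite operators $\mathcal L_a,\mathcal L_b,\mathcal L_v,\mathcal L_z$ by the respective quadratic forms

$$\sum_{j=1}^Dw_j\langle a_j',X_{j-1}^{-1}a_j'\rangle,\quad \sum_{j=1}^{D-1}\langle b_j',X_jb_j'\Pi_{j-1}\rangle,\quad \sum_{j=1}^Dw_j\langle v_j',v_j'\Pi_{j-1}\rangle,\quad \sum_{j=1}^{D-1}\langle z_j',X_jz_j'X_{j-1}^{-1}\rangle .$$

Insert (14) and (16) in (12), and divide each block by its displayed power of $\mu$. At $\mu=0$, the resulting linear system for $(a,b,v,z)$ is block triangular, with these four operators on the diagonal. Its solution is therefore smooth up to $\mu=0$.

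Write $\mathbf X=\operatorname{diag}(X_1,\dots,X_{D-1})$ and $\vartheta E=(\vartheta_jE)_j$. At $\mu=0$, the off-diagonal blocks read

$$\mathbf X\mathcal L_aa=(1+\vartheta)E-y,\qquad \mathcal L_bb=(1-\vartheta)E-y .$$

So the equation $\dot y=a+\mathbf Xb$ is affine in $y$ and does not involve $u$. Its linear part is $-(\mathcal L_a^{-1}+\mathbf X\mathcal L_b^{-1}\mathbf X)\mathbf X^{-1}$, which is stable.

The equation for $u$ is affine in $u$, with linear part $-\operatorname{Sym}\mathcal L_v^{-1}\mathcal H$. At $E=0$, this is the negative of a product of positive definite operators on symmetric tuples. It is therefore stable for small $E$, whatever $Q$ is. Thus (13) is a slow–fast system in the time $\mu t$.

At the fast equilibrium, $a=-\mathbf Xb$ and

$$(\mathbf X\mathcal L_a\mathbf X+\mathcal L_b)\,b=-2\vartheta E.\tag{17}$$

In particular, $a$, $b$ and $y$ are linear in $E$ and do not depend on $Q$.

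Now put $E=\rho\bar E$ and $Q=\bar Q/(\rho\nu)$. The product $b_1Q^\top$ does not depend on $\rho$. Every other term containing $a,b,y$ or $E$ in the lower right block of (12), or in $\dot X_j$, is $O(\rho^2)$. As $\rho\to0$, the reduced field therefore converges, in $C^2$ on compact sets, to

$$\dot X_j=\operatorname{Sym}(X_jz_j),\qquad (\mathcal L_zz)_j=X_j^{-1}-X_j-\mathbf 1_{j=1}\,X_1b_1Q^\top.\tag{18}$$

The sum in (15) converges to $\sum_j\operatorname{Tr}(X_j+X_j^{-1})$.

**Step 5: Eliminating the upper layers.** Take $\pi_i=\bar\pi_i/\nu$ for $i<k$, with fixed $\bar\pi_i>0$. Let $\pi_k$ be determined by $\operatorname{Tr}\Pi^{-1}=k$, and let the last column of $\bar E$ be zero. The $\vartheta_j$ are smooth in $\nu$. Their values at $\nu=0$ are positive and depend only on $k,r,D$.

Equation (17) separates over columns, and the last column of $b$ vanishes. In column $i<k$, the only dependence of the operator on $\nu$ is the term $\nu^{-1}(X_1^2+\bar\pi_iX_1)$ in its first diagonal block. Hence $b_1/\nu$ and $b_2,\dots,b_{D-1}$ are smooth up to $\nu=0$, and so is $b_1Q^\top$.

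Summing the second equation of (18) over $j$ gives

$$X_1z_1=\nu\Big[\sum_{j=1}^{D-1}(X_j^{-1}-X_j)-X_1b_1Q^\top\Big].$$

Thus $X:=X_1$ is slow as $\nu\to0$. At $\nu=0$ we have $z_1=0$, and the remaining variables have the equilibrium $X_2=\dots=X_{D-1}=I$. Their linearization there is $-2\operatorname{Sym}\tilde{\mathcal L}_z^{-1}$, where $\tilde{\mathcal L}_z$ is the restriction of the form $\mathcal L_z$ to $z_1=0$. This is negative definite on symmetric tuples, so (18) is again a slow–fast system. For $D=2$ there are no fast variables.

It remains to solve (17) at this equilibrium, with $\nu=0$. Suppose $D\ge3$. Work in column $i$, along an eigenvector of $X$ with eigenvalue $x$, and let $e$ be the component of $E_i$ along it. The equations for $(b_2,\dots,b_{D-1})$ have right side $-2(\vartheta_2,\dots,\vartheta_{D-1})e$ and quadratic form

$$x^{-1}b_2^2+\Big[b_2^2+2\sum_{j=3}^{D-1}(b_j-b_{j-1})^2+s^{-1}b_{D-1}^2\Big].$$

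The matrix of the bracket is positive definite with nonpositive off-diagonal entries, so its inverse has nonnegative entries. By the Sherman–Morrison formula, $b_2=-c_1xe/(x+c_2)$, where $c_1,c_2>0$ depend only on $k,r,D$.

The first equation of (17) is $x(x+\bar\pi_i)\,b_1/\nu-2b_2=-2\vartheta_1e$. The reduced equation of (18) is therefore

$$\dot X=\operatorname{Sym}\Big[X^{-1}-X+\psi(X)\sum_{i<k}(X+\bar\pi_iI)^{-1}\bar E_i\bar Q_i^\top\Big],\qquad \psi(x)=2\vartheta_1+\frac{2c_1x}{x+c_2}.\tag{19}$$

For $D=2$, the same formula holds with $c_1=0$ and $c_2=1$. In all cases $\psi(x)=c_3(x+g_0)/(x+c_2)$, where $c_3,g_0>0$ depend only on $k,r,D$. The reduced observable is $\operatorname{Tr}(X+X^{-1})$ plus a constant.

**Step 6: Choosing the parameters.** Take $r,n,g_*$ from the second part of Lemma 5, and put $k=(n+1)r+1$. This fixes $\psi$ and $g_0$. Choose distinct $g_1,\dots,g_n>\max(g_*,g_0)$ and the corresponding field (10).

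For $j\ge1$, the function $1/\big(\psi(x)(x+g_j)\big)$ is a linear combination of $(x+g_0)^{-1}$ and $(x+g_j)^{-1}$. The field (10) can thus be written as

$$\operatorname{Sym}\ \psi(X)\sum_{j=0}^n(X+g_jI)^{-1}\tilde B_j .$$

Index the columns $i<k$ by pairs $(j,a)$, with $0\le j\le n$ and $a\le r$. Set $\bar\pi_i=g_j$, $\bar E_i=e_a$ and $\bar Q_i=\omega\tilde B_j^\top e_a$. By Fact A, (19) $\delta$-realizes the target for large $\omega$, up to a constant factor.

Now choose $\nu$ small (Fact B), then $\rho$ small (Fact A), and finally $\mu$ small (Fact B). When choosing $\rho$, also require the stability condition of Step 4 and

$$\kappa(\Sigma_\epsilon)=\frac{1+\|E\|}{1-\|E\|}<1+\delta .$$

By (15), the resulting observable has the form $c\,(T-T_0)$. ∎

### A.7 Proof of Lemma 3

**Step 1: An invariant set.** Let $\Theta=P^{-1}V$ and $\Delta=R-V^\top\Theta$. Then $\dot\Delta=\dot R+\Theta^\top\dot P\Theta$. Substituting (6) and $AV=PN+NR-VB$ gives

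$$\dot\Delta=-\operatorname{Sym}(\Delta M),\qquad M=B+N^\top\Theta.\tag{20}$$

So $\{\Delta=0\}$ is invariant. Put $V_0=H^{-1/2}$ and $\Lambda=\frac2\sigma H^{1/2}\Gamma H^{1/2}$. We parametrize this set by $P=\nu^2S^{-1}$ and $R=\operatorname{diag}(R_0,0)$, where $R_0=V_0SV_0$.

**Step 2: The flow on this set.** Both $R$ and $\Sigma_x$ are block diagonal, so the last column of $Y$ is independent of the others. By (3), its covariance is $\nu^{-2}SCS$. It contributes $CS$ to $A$, and $\operatorname{Tr}(CS)=\sigma/2$ to the last diagonal entry of $B$.

For the other columns, divide (3) by $\nu^2$. The resulting equation is smooth in $\nu^2$ and uniquely solvable at $\nu=0$, where its solution is $\mathbb E[Y_{ia}Y_{jb}]=\frac12(\Sigma_\epsilon)_{ij}(R_0^{-1})_{ab}$. Hence

$$A=CS+O(\nu^2),\qquad B=\tfrac\sigma2\operatorname{diag}\big(\nu^2\Lambda+O(\nu^4),\,1\big),\qquad N=\nu\,[\,CV_0^{-1}+O(\nu^2)\ \ 0\,].$$

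All remainders are smooth in $S$. Since $\frac\sigma2V_0\Lambda V_0^{-1}=\Gamma H$, equations (6) and (1) give

$$\nu^{-2}\dot S=\operatorname{Sym}[(C-S\Gamma)H]+O(\nu^2),\qquad \nu^{-2}T=\tau+O(\nu^2).$$

The leading terms are (7). By Fact A, the target is $\delta$-realized inside $\{\Delta=0\}$ for small $\nu$.

**Step 3: The transverse directions.** Let $\hat V=\operatorname{diag}(V_0,1)$ and $\hat\Delta=\hat V^{-1}\Delta\hat V^{-1}$. Along the invariant manifold,

$$\hat M:=\hat VM\hat V^{-1}=\operatorname{diag}(CS,\sigma/2)+O(\nu^2).$$

Thus $\operatorname{Sym}\hat M=\operatorname{diag}(\Sigma_\epsilon,\sigma)+O(\nu^2)$. The linearization of (20) satisfies

$$\tfrac d{dt}\|\hat\Delta\|^2=-2\operatorname{Tr}\big(\hat\Delta^2\operatorname{Sym}\hat M\big)\le-c\,\|\hat\Delta\|^2,$$

with $c>0$ independent of $\nu$. All rates inside $\{\Delta=0\}$ are $O(\nu^2)$. The manifold is therefore normally attracting in the full space for small $\nu$. ∎

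### A.8 Proof of Lemma 4

**Step 1: The Lyapunov equation.** Write

$$C=\begin{pmatrix}\frac12\Sigma_1+\mu^2C_1&\mu\ell Z^\top\\\mu\ell Z&\mu^2C_2\end{pmatrix}.$$

The three blocks of $SC+CS=\Sigma_\epsilon$ are

$$\begin{aligned}2C_1+\operatorname{Sym}\big(\tfrac12u\Sigma_1+y^\top Z+\mu^2uC_1\big)&=0,\\ \tfrac12y\Sigma_1+(X+\ell^2I)Z+\mu^2\big(yC_1+\ell^2Zu+C_2y\big)&=E,\\ \operatorname{Sym}\big(XC_2+\ell^2yZ^\top\big)&=\Sigma_2 .\end{aligned}\tag{21}$$

At $\mu=0$, for any $\ell\ge0$, the second equation determines $Z$, and the other two then determine $C_1$ and $C_2$. So the solution is smooth in $(\mu^2,\ell^2,u,y,X)$ near $\mu=0$, including at $\ell=0$.

Put $\tilde Z=\ell^2Z-\frac12y\Sigma_1$. Then

$$C-\Gamma S=\begin{pmatrix}\mu^2(C_1-\frac12\Sigma_1u)&\frac\mu\ell\tilde Z^\top\\[2pt] \mu\ell(Z-\mu^2\gamma y)&\mu^2(C_2-\gamma X)\end{pmatrix},$$

and (7) becomes

$$\begin{aligned}\dot u&=\operatorname{Sym}\big[H_1(C_1-\tfrac12\Sigma_1u)+Q^\top Z\big]+O(\mu^2),\\ \dot y&=Z+\tilde ZH_1+O(\mu^2),\\ \dot X&=\mu^2\operatorname{Sym}\big[C_2-\gamma X+\tilde ZQ^\top\big].\end{aligned}\tag{22}$$

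**Step 2: Stability of the fast variables.** Set $\mu=0$ and $\ell=\ell_0$. With $w=\frac12y\Sigma_1$,

$$\dot y=(X+\ell_0^2I)^{-1}(E-w)(I+\ell_0^2H_1)-wH_1 .$$

This equation is affine in $y$ and does not involve $u$. Its linear part is the negative of a product of two positive definite operators, so it is stable.

The equation for $u$ is affine in $u$, with linear part

$$u\mapsto-\tfrac14\operatorname{Sym}\big[H_1(3\Sigma_1u+u\Sigma_1)\big].$$

This equals $-\operatorname{Sym}(H_1u)$ when $\Sigma_1=I$, and $-\operatorname{Sym}(\Sigma_1u)$ when $H_1=I$. Both maps are stable, and stability is an open condition. Hence (22) is a slow–fast system with small parameter $\mu^2$.

**Step 3: The reduced equation.** By (21), $\tilde Z=(X+2\ell_0^2I)Z-E$. At the fast equilibrium, the columns also satisfy $Z_i=-h_i\tilde Z_i$. Therefore

$$\tilde Z_i=-\big(I+h_i(X+2\ell_0^2I)\big)^{-1}E_i.\tag{23}$$

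This gives (9), with $f_0=2(C_2-\gamma X)$. The equilibrium values of $y$, $Z$ and $C_2$ do not depend on $Q$ or $\gamma$.

If $r=1$ and $\ell_0=0$, then $C_2=\Sigma_2/(2x)$ and $y=-2\tilde Z\Sigma_1^{-1}$. Moreover, $u$ is a fixed linear function of $y^\top Z$ and $Q^\top Z$. These are the properties used in Appendix A.4. ∎

### A.9 Proof of Lemma 5

Let $t(x)=1/x$ for the first observable, and $t(x)=x+1/x-2$ for the second. In either case, choose a smooth $\chi:\mathcal N\to(0,\infty)$ with $t\circ\chi=\varphi$.

**Step 1: A polynomial field.** Embed $\mathcal N$ in some $\mathbb R^p$, with first coordinate $\chi$. Extend $\mathcal Y$ to a tubular neighborhood, and let $\pi$ be the nearest-point projection. For large $\omega$, the manifold $\mathcal N$ is normally attracting for $\mathcal Y(q)-\omega(q-\pi(q))$.

Approximate this field in $C^2$ by a polynomial field $f$. By Fact A, $f$ $\delta$-realizes the target with observable $t(q_1)$, on a manifold where $q_1>0$.

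**Step 2: An additive field.** Powers of linear forms span the polynomials. So we can write $f(q)=\sum_{b=1}^rf_b(\langle\lambda_b,q\rangle)$, with polynomial maps $f_b:\mathbb R\to\mathbb R^p$. We may assume that $\lambda_1,\dots,\lambda_p$ are the coordinate vectors.

Let $\mathsf Lq=(\langle\lambda_b,q\rangle)_{b\le r}$, and let $\mathsf P$ be the projection onto the first $p$ coordinates, so that $\mathsf P\mathsf L=I$. On $\mathbb R^r$, consider

$$\dot x=\mathsf L\sum_bf_b(x_b)-\omega(x-\mathsf L\mathsf Px).$$

The vector $x-\mathsf L\mathsf Px$ decays exactly as $e^{-\omega t}$, and on the range of $\mathsf L$ the field is $f$. For large $\omega$, this system therefore $\delta$-realizes the target with observable $t(x_1)$. It has the additive form

$$\dot x_a=\sum_{b=1}^rf_{ab}(x_b),\tag{24}$$

with polynomials $f_{ab}$.

Affine changes of the individual coordinates preserve this form. By such changes of $x_2,\dots,x_r$, we place the invariant manifold in the interior of $I_1\times\dots\times I_r$, where $I_1<\dots<I_r$ are disjoint compact intervals in $(0,\infty)$.

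We take $I_2,\dots,I_r$ short and far from the origin. Then $\sum_{b\ge2}t(x_b)$ is as close as we wish to zero in the first case, and to a constant in the second. So we may use $\sum_bt(x_b)$ as the observable, subtracting that constant in the second case.

**Step 3: A matrix field.** Consider symmetric matrices $X$ with one eigenvalue $\xi_a$ in the interior of each $I_a$, and let $\Pi_a$ be the spectral projections. Define

$$N_a=\sum_{b\ne a}\operatorname{sgn}(a-b)\,e_b(e_a-e_b)^\top .$$

Define vector-valued polynomials $\beta_a=(\beta_{ab})_b$ by

$$\beta_{ab}=f_{ba}\quad(b\ne a),\qquad 2\beta_{aa}=f_{aa}-\sum_{b\ne a}f_{ba}.$$

We study the field

$$\dot X=\operatorname{Sym}\sum_a\Pi_a\big(\mu^{-1}N_a+e_a\beta_a(\xi_a)^\top\big).\tag{25}$$

Write $X=\operatorname{diag}(x)+\mu Z$, where $Z$ is symmetric with zero diagonal. Perturbation theory for simple eigenvalues gives $\xi_a=x_a+O(\mu^2)$ and

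$$\Pi_a=e_ae_a^\top+\mu\sum_{b\ne a}\frac{Z_{ab}}{x_a-x_b}\big(e_ae_b^\top+e_be_a^\top\big)+O(\mu^2).$$

Put $\zeta_{ab}=Z_{ab}/|x_a-x_b|$. Since $e_a^\top N_a=0$, equation (25) becomes

$$\dot x_a=2\sum_{b\ne a}\zeta_{ab}+2\beta_{aa}(x_a)+O(\mu),\qquad \mu\dot Z_{ab}=-2\zeta_{ab}+\beta_{ab}(x_a)+\beta_{ba}(x_b)+O(\mu).$$

This is a slow–fast system. By the choice of $\beta$, its reduced field is exactly (24). By Fact B, we can fix $\mu$ so that (25) $\delta$-realizes the target with observable $\operatorname{Tr}t(X)$, minus a constant in the second case.

**Step 4: Resolvents.** The field (25) is a finite sum of terms $\operatorname{Sym}[\phi(X)B]$. In each term, the scalar function $\phi$ is a polynomial on one of the intervals and vanishes on the others.

Enclose the intervals in the interiors of disjoint closed discs centered on the real axis. By Runge's theorem, each $\phi$ is a uniform limit of real polynomials on these discs. By Cauchy's formula, the corresponding matrix functions converge in $C^2$ near the invariant manifold. Fact A therefore lets us replace every $\phi$ by a polynomial. Choose $n$ larger than all their degrees.

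Finally, replace each polynomial $\phi(x)$ by $\phi(x)/\prod_{j=1}^n(1+x/g_j)$. This changes it arbitrarily little on the discs once all $g_j$ exceed some $g_*$, so Fact A applies again. For distinct $g_j$, the new function is a linear combination of the functions $(x+g_j)^{-1}$. The resulting field has the form (10). ∎
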